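# Small Swaps and Congruent Disks: Exact Limits of Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given points and disks in the plane, $(k,k-1)$-local search shrinks a hitting set by exchanging at most $k$ of its points for fewer points. Bus, Garg, Mustafa and Ray showed that the worst local optimum for $k=3$ has approximation ratio 8, using disks of unrestricted radii. The ratio for $k=4$ is known to be 4. There are two natural ways to improve on these factors: allow slightly larger swaps, or assume that the disks are congruent.

We determine the gain from both for all $k\le 7$. For $k=5,6,7$ the ratio is exactly $16/5$, $11/4$ and $5/2$. Congruence gains nothing in this range: each of the ratios $8,\,4,\,16/5,\,11/4,\,5/2$ is approached by instances whose disks all have the same radius. For large $k$, we show that the ratio for congruent disks is $1+\Theta(1/\sqrt k)$, the same order as for arbitrary disks.

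## 1 Introduction

Let $P$ be a finite set of points and $\mathcal D$ a finite set of closed disks in the plane. A *hitting set* is a subset of $P$ that meets every disk of $\mathcal D$, and OPT denotes the smallest size of a hitting set. When the disks are congruent, exchanging points with centres gives the equivalent *discrete unit disk cover* problem. This case is already NP-hard and has its own long sequence of approximation algorithms; see the survey table in [2].

### 1.1 Local search.

A hitting set $S$ is *$k$-locally optimal* if there are no $X\subseteq S$ and $X'\subseteq P$ with $|X'|<|X|\le k$ such that $(S\setminus X)\cup X'$ is a hitting set. These are the possible outputs of $(k,k-1)$-local search from an arbitrary initial solution. Let $\gamma_k$ be the supremum of $|S|/\mathrm{OPT}$ over all instances and all $k$-locally optimal $S$. Let $\gamma_k^{=}$ be the same supremum over instances with congruent disks.

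Mustafa and Ray [5] proved that $\gamma_k=1+O(1/\sqrt k)$, and Chan and Har-Peled [3] gave a similar analysis for independent sets. Both analyses reduce to a question on graphs. A bipartite graph with red vertices $R$ and blue vertices $B$ is *$k$-expanding* if $|N(X)|\ge|X|$ for every $X\subseteq B$ with $|X|\le k$. The question is how large $|B|/|R|$ can be when the graph is also planar.

For $k=3$, Bus, Garg, Mustafa and Ray [2] showed that the answer is 8, and that $\gamma_3=8$. For $k=4$ they placed the answer between 4 and 5, and Antunes, Mathieu and Mustafa [1] later proved that it is 4. Jartoux and Mustafa [4] showed that the order $1/\sqrt k$ is optimal. To our knowledge, no exact value was known for any $k\ge5$.

The tight example of [2] is turned into disks by a Delaunay realization theorem, which gives no control over the radii. It therefore leaves room for a better ratio with congruent disks. We are not aware of earlier tight examples for that case.

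### 1.2 Our Contributions.

| Swap size $k$ | Previous work, arbitrary disks | This paper, arbitrary or congruent disks |
|---|---|---|
| 3 | $8$ [2] | $8$ |
| 4 | $4$ [1, 2] | $4$ |
| 5 | at most $4$ | $16/5$ |
| 6 | at most $4$ | $11/4$ |
| 7 | at most $4$ | $5/2$ |
| large | $1+\Theta(1/\sqrt k)$ [4, 5] | $1+\Theta(1/\sqrt k)$ |

Table 1: Worst-case ratio of a $k$-locally optimal hitting set.

Throughout the paper, put
$$(c_3,c_4,c_5,c_6,c_7)=\left(8,\;4,\;\tfrac{16}5,\;\tfrac{11}4,\;\tfrac52\right).$$
Our main result is a family of examples.

**Theorem 1** (Proof in Section 2). *For $3\le k\le7$ and every $\delta>0$, there is an instance with congruent disks that has a $k$-locally optimal hitting set of size at least $(c_k-\delta)\,\mathrm{OPT}$.*

The same geometric construction handles large swaps.

**Theorem 2** (Proof in Section 2). *For every $k\ge3$ we have $\gamma_k^=\ge1+\big(\lceil(4k)^{1/4}\rceil+1\big)^{-2}$. With [5], this gives $\gamma_k^==1+\Theta(1/\sqrt k)$.*

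We then show that the examples of Theorem 1 are the worst possible, even with arbitrary radii.

**Theorem 3** (Proof in Section 3). *For $3\le k\le 7$, every finite $k$-expanding planar bipartite graph has $|B|\le c_k|R|$. Consequently $\gamma_k=\gamma_k^==c_k$ for these $k$.*

The inequality is due to [2] for $k=3$ and to [1] for $k=4$. Our method also gives a short proof of the latter. The theorem shows, for example, that swaps of size six are necessary and sufficient to guarantee a factor of 3.

## 2 Construction of Local Optima for Congruent Disks

A set $Y\subseteq R$ *spans* a blue vertex $b$ if $N(b)\subseteq Y$. Being $k$-expanding is equivalent to the following condition:

$$\text{every } Y\subseteq R \text{ with } |Y|\le k-1 \text{ spans at most } |Y| \text{ blue vertices.}\tag{1}$$

Call a graph *realizable* if its vertices can be placed at distinct points so that, for one common radius, every edge has a disk of that radius containing its two ends and no other vertex. Subgraphs of realizable graphs are realizable. The following observation is the one used in [2].

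**Lemma 1.** *If a nonempty finite $k$-expanding graph is realizable, then $\gamma_k^=\ge|B|/|R|$.*

*Proof.* Take $P=R\cup B$ and one disk for each edge. Both $R$ and $B$ are hitting sets. A swap that removes $X\subseteq B$ has to insert all of $N(X)$. Hence $B$ is $k$-locally optimal, while $\mathrm{OPT}\le|R|$. $\square$

### The graphs.

Let $T$ be a doubly periodic triangulation of the plane with periodic edge weights $w(e)\in\{0,1,2\}$. We define a planar bipartite graph $G(T,w)$ whose red vertices are the vertices of $T$. Each triangle receives one blue vertex, joined to its three corners. Each edge $e$ receives $w(e)$ blue vertices, joined to its two ends.

Keeping only the blue vertices in a large square, together with their neighbours, preserves $k$-expansion. Since $T$ has two triangles per vertex, the ratio $|B|/|R|$ of these finite pieces tends to $2+\bar w$, where $\bar w$ is the total weight per vertex of $T$.

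Let $\Lambda$ be the triangular lattice. Edges not mentioned below have weight 0.

- **$G_3$.** Take $T=\Lambda$ and give every edge weight 2. This is the graph of [2], and $\bar w=6$.
- **$G_4$.** Take $T=\Lambda$ and give weight 1 to all non-horizontal edges. Here $\bar w=2$.
- **$G_5$.** Subdivide each edge of $\Lambda$ at its midpoint and give both halves weight 1. In each upward triangle, join the three midpoints to each other. In each downward triangle, add a centre joined to all six boundary vertices. A period has five vertices and weight 6, so $\bar w=6/5$.
- **$G_6$.** Take $T=\Lambda$. At each vertex of the sublattice $2\Lambda$, give weight 1 to three alternate edges among the six. Here $\bar w=3/4$.
- **$G_7$.** Take $T=\Lambda$ and give weight 1 to the edges of every second horizontal line. Here $\bar w=1/2$.

In every case $2+\bar w=c_k$.

**Lemma 2.** *The graph $G_k$ is $k$-expanding for $3\le k\le7$.*

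*Proof.* We check (1). For $k=3$ it is immediate. For $k=4$, three vertices span either a triangle and weight 2, or no triangle and weight at most 2. Smaller sets span at most one blue vertex.

**Case $k=5$.** The edges of weight 1 form a graph of girth 6, so they induce a forest on $Y$. This settles the case where $Y$ spans at most one triangle.

Next, $T$ contains no $K_4$. Indeed, lattice vertices are pairwise non-adjacent, and so are centres, so a $K_4$ would contain two adjacent midpoints. These have only two common neighbours, a midpoint and a lattice vertex, which are non-adjacent.

Thus in the remaining case $Y$ induces exactly two triangles with a common edge. This edge joins two midpoints, or has weight 1, or ends at a centre. In all three situations the five edges have total weight 2, so $Y$ spans exactly four blue vertices.

**Cases $k=6,7$.** Here every triangle has weight at most 1. We first show that a polygon made of at most $k-3$ triangles has total weight at most 2, counting its interior edges.

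For $k=6$, the triangles of weight 1 form the hexagons around the points of $2\Lambda$, and no two of these hexagons share an edge. A polygon of weight 3 would therefore consist of three consecutive triangles of one hexagon. But such a polygon has weight 2.

For $k=7$, two adjacent triangles of weight 1 always share their weighted edge. A polygon of weight at least 3 thus contains three pairwise non-adjacent triangles of weight 1, with different weighted edges. Its fourth triangle is adjacent to all three, and so has weight 0. But then the neighbour across the horizontal side of the fourth triangle has weight 0 too, a contradiction.

Now let $|Y|\le k-1\le 6$. We may assume that $Y$ induces a connected subgraph of $\Lambda$. A cycle enclosing a lattice point has a vertex on each of the six lattice rays from that point. So if $Y$ contains such a cycle, then $Y$ is the hexagon around that point and spans at most six blue vertices.

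Otherwise, each block $H$ of the induced subgraph is a single edge or a polygon made of $|V(H)|-2$ triangles. Since $|Y|=1+\sum_H(|V(H)|-1)$, the number of blue vertices spanned by $Y$ is
$$|Y|-1+\sum_H\big(w(H)-1\big).$$
Every block has $w(H)\le2$. A block of weight 2 has at least four vertices, so two such blocks would need at least seven. The sum is therefore at most 1. $\square$

### The disks.

The graphs $G_4$, $G_6$ and $G_7$ are subgraphs of $G_3$, so one construction serves all four. The symmetric placement of $G_3$ just fails, because some disks have unwanted points exactly on their boundaries. A non-periodic perturbation removes all these points at once.

**Lemma 3.** *Every finite subgraph of $G_3$ is realizable.*

*Proof.* Scale $\Lambda$ to have side length $2\sqrt3$, and keep finitely many triangles that cover the subgraph. We use three kinds of *sites*: lattice vertices $r$, triangle centres $b$, and edge midpoints $s$. Each midpoint will be split into two blue vertices at the end. The sites closest to $r$ are midpoints at distance $\sqrt3$ and centres at distance 2. All others are farther away.

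**Disks for the edges $rb$.** Let $x$ be the midpoint of $rb$, and let $u=b-x$, a unit vector. Rotate the coordinates about the origin so that $u=(1,0)$. The unit disk centred at $x$ contains exactly four sites, all on its boundary. They are $r=x-u$, $b=x+u$ and the two midpoints $x+(\frac12,\pm\frac{\sqrt3}2)$.

Keep all sites $r$ and $b$ fixed. Move each midpoint $s$ and each disk centre $x$ to
$$s'=s+\varepsilon\big(s+2\langle s,n\rangle n\big),\qquad x'=x+2\varepsilon\langle x,u^\perp\rangle u^\perp .$$
Here $n$ is a unit normal of the lattice edge through $s$, and $u^\perp$ is a unit normal of $u$. Both formulas commute with rotations about the origin, so we may compute in the rotated coordinates.

Write $x=(x_1,x_2)$ and $v=s-x=(\frac12,\pm\frac{\sqrt3}2)$. We can take $n=(-\frac12,\pm\frac{\sqrt3}2)$, so that $\langle n,v\rangle=\frac12$. Then
$$\langle s'-s,v\rangle=\varepsilon\langle s,v+n\rangle=\varepsilon\left(\pm\sqrt3\,x_2+\tfrac32\right),\qquad \langle x'-x,v\rangle=\pm\varepsilon\sqrt3\,x_2 .$$
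Hence $|s'-x'|^2\ge1+3\varepsilon$ for both midpoints. Since $x$ moves perpendicularly to $u$, its squared distances to $r$ and $b$ become $1+O(\varepsilon^2)$.

Put $\rho=\sqrt{1+\varepsilon}$. There are only finitely many disks. So for all small $\varepsilon>0$, each disk of radius $\rho$ centred at a point $x'$ contains its sites $r$ and $b$ and no other site.

**Disks for the edges $rs$.** Let $a=(r-s)/\sqrt3$. Before the perturbation, the unit disk centred at $s+a$ has $r$ in its interior. It lies inside the disk of radius $\sqrt3$ about $r$ and touches the boundary of that disk only at $s$. It therefore contains no third site.

By continuity, for all small $\theta,\varepsilon>0$, the two disks of radius $\rho$ centred at
$$y^\pm=s'+\rho\,(a\cos\theta\pm n\sin\theta)$$
contain $r$, pass through $s'$, and contain no other site.

Fix such $\theta$ and $\varepsilon$, and replace each $s'$ by the two blue points $s^\pm=s'\pm\eta n$. We have
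$$|y^+-s^\pm|^2=\rho^2\mp2\rho\eta\sin\theta+\eta^2 .$$
For small $\eta>0$, the disk at $y^+$ thus contains $s^+$ but not $s^-$, and symmetrically for $y^-$. All other exclusions are strict inequalities, so they survive when $\eta$ is small enough. $\square$

**Lemma 4.** *The graph $G_5$ is realizable.*

*Proof.* Let $t$ be a vertex of $\Lambda$. Let $z$ and $c$ be the centres of an upward and a downward triangle of $\Lambda$ that share an edge at $t$. The triangle $\Delta=tzc$ is equilateral. The reflections in its sides generate a group of symmetries of $G_5$ with fundamental domain $\Delta$.

There are seven orbits of vertices. The red ones are represented by $t$, $c$ and a midpoint $m$ on the side $zc$. The blue ones are represented by:

- $z$, for the triangle formed by three midpoints;
- $a$, on the side $tz$, for the triangle formed by $t$ and two midpoints;
- $b$, inside $\Delta$, for the triangle $tmc$;
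- $s$, inside $\Delta$, for the weighted edge $tm$.

The orbits of edges are represented by $at$, $st$, $bt$, $am$, $sm$, $bm$, $bc$ and $zm$.

Use coordinates with respect to two unit vectors at angle $60^\circ$, so that $(i,j)$ has squared length $i^2+ij+j^2$. Place
$$t=(0,0),\quad z=(36,0),\quad c=(0,36),$$
$$m=(26,10),\quad a=(16,0),\quad b=(5,16),\quad s=(13,6).$$
Each representative stays at its corner, on its side, or in the interior of $\Delta$. The reflections therefore extend this to a placement of all of $G_5$.

We use disks of radius 10. Table 2 gives a centre in $\Delta$ for each edge orbit, with its squared distances to the seven representatives. The last column is the least squared distance to a mirror image of either end of the edge, in a side of $\Delta$ not containing that end. To check this column, note that reflecting $(i,j)$ in the side $i=0$ increases its squared distance from $(i',j')$ by $3ii'$. The same rule holds for the coordinates $j$ and $36-i-j$.

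| edge | centre | $t$ | $c$ | $m$ | $z$ | $a$ | $b$ | $s$ | mirror |
|---|---|---|---|---|---|---|---|---|---|
| $at$ | (7, 0) | **49** | 1093 | 651 | 841 | **81** | 228 | 108 | 417 |
| $st$ | (4, 6) | **76** | 796 | 588 | 868 | 108 | 111 | **81** | 189 |
| $bt$ | (2, 8) | **84** | 732 | 628 | 948 | 148 | **97** | 103 | 127 |
| $am$ | (25, 1) | 651 | 975 | **91** | 111 | **91** | 325 | 109 | 121 |
| $sm$ | (22, 6) | 652 | 724 | **48** | 148 | 108 | 219 | **81** | 189 |
| $bm$ | (15, 15) | 675 | 351 | **91** | 351 | 211 | **91** | 103 | 316 |
| $bc$ | (3, 26) | 763 | **79** | 417 | 907 | 507 | **84** | 300 | 129 |
| $zm$ | (31, 5) | 1141 | 961 | **25** | **25** | 325 | 511 | 307 | 175 |

Table 2: Squared distances. The entries that are at most 100 are in bold.

No other vertex needs checking. A vertex outside $\Delta$ lies strictly beyond the line of some side. Reflecting it in that line does not increase its distance to any point of $\Delta$, and strictly decreases its distance to the centroid. As orbits are discrete, repeating this step reaches the representative $p$ of the orbit, and the last step starts from a mirror image of $p$. So the vertex is at least as far from the disk centre as that mirror image, which is at least as far as $p$.

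Each of the eight disks thus contains only the two ends of its edge. Their images under the group serve the remaining edges. $\square$

*Proof of Theorem 1.* Large finite pieces of $G_k$ are $k$-expanding by Lemma 2 and realizable by Lemmas 3 and 4. Their ratios $|B|/|R|$ tend to $c_k$. Apply Lemma 1. $\square$

### Large swaps.

We borrow from Jartoux and Mustafa [4] the idea of adding a sparse set of blue vertices to a balanced grid. We carry it out inside $G_3$, so that Lemma 3 applies.

*Proof of Theorem 2.* Identify $\Lambda$ with $\mathbb Z^2$ using a basis $e_1,e_2$ at angle $60^\circ$, and let $\ell=\lceil(4k)^{1/4}\rceil$. Keep the blue vertex of every triangle $\{v,v+e_1,v+e_2\}$. For each $v\in(\ell+1)\mathbb Z^2$, keep also one *extra* blue vertex on the edge $\{v+e_1,v+e_2\}$. Large finite pieces have ratio tending to $1+(\ell+1)^{-2}$. By Lemmas 1 and 3, it suffices to verify (1).

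Let $|Y|\le k-1$. Call $v\in Y$ *exposed* if $v+e_1\notin Y$ or $v+e_2\notin Y$, and let $h$ be the number of exposed vertices. Then $Y$ spans $|Y|-h$ of the triangles. We must show that it spans at most $h$ extra vertices.

Call a spanned extra vertex at $v$ *full* if $v+\{1,\dots,\ell\}^2\subseteq Y$. Suppose that $q$ of the spanned extra vertices are full and $p$ are not.

If the one at $v$ is not full, choose $v+(i,j)\notin Y$ with $1\le i,j\le\ell$. Relative to $v$, consider the two monotone lattice paths
$$(1,0)\to(i,0)\to(i,j)\qquad\text{and}\qquad(0,1)\to(0,j)\to(i,j).$$
They start in $Y$, end outside $Y$, and share only their last vertex. Hence the box $v+\{0,\dots,\ell\}^2$ contains two exposed vertices. These boxes are disjoint, so $h\ge2p$.

The squares of the full vertices occupy at least $\ell\sqrt q$ rows or at least $\ell\sqrt q$ columns. The last vertex of $Y$ in any row or column is exposed, so $h\ge\ell\sqrt q$. Also $q\le k/\ell^2\le\ell^2/4$, which gives $h\ge2q$. The two bounds together give $h\ge p+q$. $\square$

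## 3 Analysis of Quality for Small Swaps

We now prove Theorem 3. Its second assertion follows from the first in the standard way. Let $S$ be $k$-locally optimal and $O$ optimal, and put $B=S\setminus O$ and $R=O\setminus S$. By [5], there is a planar bipartite graph on $R\cup B$ such that every disk meeting both $R$ and $B$ contains both ends of an edge. Then $(S\setminus X)\cup N(X)$ is a hitting set for every $X\subseteq B$, so the graph is $k$-expanding. Thus $|S|\le c_k|O|$, and Theorem 1 gives $c_k\le\gamma_k^=\le\gamma_k\le c_k$.

The case $k=3$ of the first assertion is Theorem 2 of [2]. Let $4\le k\le 7$. We may assume that $|R|\ge4$ and $|B|\ge2$, since otherwise $|B|\le|R|$.

### Preparing for the analysis.

The first step puts an arbitrary graph into the form used in Section 2, except that faces need not be triangles and edges may be parallel. For a face $f$, let $d(f)$ be its length and $w(f)$ the total weight of its edges.

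**Lemma 5.** *There is a plane multigraph $M$ on $R$, with edge weights in $\{0,1,2\}$, whose faces are bounded by cycles of length at least 3, such that*
$$|B|=\sum_f\left(1+\frac{w(f)}2\right),\qquad \sum_f\big(d(f)-2\big)=2|R|-4.\tag{2}$$
*Moreover, if $Y\subseteq R$ and $|Y|\le k-1$, then the number of faces with all vertices in $Y$, plus the weight of the edges with both ends in $Y$, is at most $|Y|$.*

*Proof.* Add red–blue edges as long as the graph stays simple and planar. This preserves $k$-expansion and makes the graph connected. Fix an embedding.

Suppose that $v$ is a cut vertex. As the graph is not a star, $v$ has consecutive neighbours $x,y$ that lie in different components after deleting $v$, with $y$ not a leaf. The face at this corner continues $x,v,y,z$ with $z\ne v$, and the edge $xz$ could be added. So the graph is 2-connected and its faces are bounded by cycles.

A face $v_1v_2\cdots$ of length at least 6 cannot have both edges $v_1v_4$ and $v_2v_5$ drawn outside it, so one of them could be added. Hence all faces are 4-cycles.

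Draw the red diagonal of each face, with weight 0, and delete the blue vertices. Each blue vertex $b$ becomes a face bounded by a cycle through $N(b)$. While there is a face of length 2, merge its two edges, of weights $w_1$ and $w_2$, into one edge of weight $w_1+w_2+1$. Since $|R|>2$, the remaining faces stay bounded by cycles.

Every blue vertex is now represented by one face or one unit of weight. This gives the first identity, and Euler's formula gives the second. The last assertion and the bound $w(e)\le 2$ follow from (1). $\square$

Apply Lemma 5 to the vertices of a face of length $d$. For $d\ge k$, apply it instead to every $k-2$ consecutive edges and average. We obtain
$$w(f)\le d-1\ \text{ if } d\le k-1,\qquad w(f)\le\frac{k-1}{k-2}\,d\ \text{ if } d\ge k.\tag{3}$$
From now on, a *triangle* is a face of length 3. It is *empty*, *light* or *heavy* according as its weight is 0, 1 or 2.

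A *patch* is a set $K$ of faces. If $V(K)$ and $E(K)$ are its sets of vertices and edges, put
$$\sigma(K)=|K|+w(E(K))-|V(K)|.$$
By Lemma 5, $\sigma(K)\le0$ whenever $|V(K)|\le k-1$. We call $K$ *tight* if $\sigma(K)=0$.

For a triangle $u$ with an edge $e$, put $g(u,e)=w(u)-w(e)$, and call the vertex opposite $e$ the *apex*. If $g(u,e)\ge1$, we say that $u$ *feeds* the face on the other side of $e$, and that $u$ is a *donor* of that face.

**Lemma 6.** *Let $u\notin K$ be a triangle with an edge $e\in E(K)$. Adding $u$ to $K$ increases $\sigma$ by exactly $g(u,e)$ if the apex is new, and by at least 1 otherwise. In particular, if $K$ is tight and has at most $k-2$ vertices, then the apex is new, $g(u,e)=0$, and $K\cup\{u\}$ is tight.*

*Proof.* With a new apex we add one face, one vertex and two new edges of total weight $g(u,e)$. Otherwise we add one face and no vertex. In the last assertion the enlarged patch has at most $k-1$ vertices, so $\sigma$ cannot increase. $\square$

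Thus adding a donor of one of its faces to a patch always increases $\sigma$.

**Lemma 7.** *(a) Let $k\ge5$. If a triangle $u$ shares an edge $e$ with a heavy triangle $h$, then they share no other edge, $w(u)=w(e)$, and $\{h,u\}$ is tight. In particular, heavy triangles are never fed.*

*(b) Let $k\ge6$. A light triangle is fed across at most one edge. An empty triangle with a heavy donor is fed across exactly one edge.*

*Proof.* For (a), apply Lemma 6 to the tight patch $\{h\}$.

For (b), a light triangle $u$ together with two different donors would have $\sigma\ge1$ on at most five vertices. Suppose instead that one donor $u'$ feeds $u$ across two edges. By (a), $u'$ is light, so both shared edges have weight 0. The third edges of $u$ and $u'$ have weight 1, and they are distinct because $|R|\ge4$. Then $\sigma(\{u,u'\})=1$ on three vertices, a contradiction.

The last claim follows from (a) and Lemma 6, applied to the tight patch $\{h,u\}$. $\square$

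### Swaps of size four, five and six.

We use discharging. Each face starts with a fixed positive multiple of $1+w/2-\frac{c_k}2(d-2)$, where $w=w(f)$ and $d=d(f)$. By (2), it suffices to show that the total charge is at most 0.

**Case $k=4$.** No charge needs to move. By (3), a triangle has $1+w/2\le2$, and a larger face has $1+w/2\le1+3d/4\le2(d-2)$.

**Case $k=5$.** Give each face the charge $5w+42-16d$. Empty, light and heavy triangles start with $-6$, $-1$ and $4$. Each heavy triangle sends $2-w(e)$ across each of its edges $e$, which is 4 in total.

By Lemma 7(a), an empty triangle receives at most 6, a light one at most 1, and a heavy one nothing. A larger face receives at most $2d-w$ and ends with at most $4w+42-14d$. By (3), this is at most $-2$ for $d=4$, and at most $42-26d/3<0$ for $d\ge5$.

**Case $k=6$.** Give each face the charge $4w+30-11d$. Triangles start with $-3$, $1$ and $5$. Each triangle $u$ sends 0, 1 or 3 across its edge $e$, according as $g(u,e)$ is 0, 1 or 2.

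By Lemma 7, a heavy triangle sends 5 or 6 and receives nothing. A light triangle sends 2 and receives at most 1. An empty triangle receives at most 3.

A larger face receives at most $3-\frac32w(e)$ across each edge $e$, so it ends with at most $\frac52w+30-8d$. By (3) we have $w\le4$ for $d=5$, $w\le7$ for $d=6$, and $w\le5d/4$ for $d\ge7$. In each case the final charge is at most 0.

A quadrilateral $f$ starts with $4w-14$.

- If $w=0$ it receives at most 12, and if $w=1$ at most 10.
- If $w=2$ and no edge carries 3, it receives at most 4. If some triangle $u$ sends 3 across an edge, then the apex of $u$ lies on $f$, since otherwise $\sigma(\{f,u\})=1$ on five vertices. So $\{f,u\}$ is tight on four vertices, and $u$ is the only donor by Lemma 6. Then $f$ receives at most 6.
- If $w=3$, then $\{f\}$ is tight and $f$ receives nothing.

Every face thus ends with charge at most 0.

### Swaps of size seven.

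Give each face the charge $8w+56-20d$. Triangles start with $-4$, $4$ and $12$. Charge now moves in two rounds.

**Round 1.** Across each of its edges $e$, a light triangle $u$ sends $2g(u,e)$ and a heavy triangle $u$ sends $3g(u,e)$. Each of them sends exactly its initial charge.

An empty triangle cannot be fed by light triangles across all three edges. Three distinct donors would give $\sigma\ge1$ on at most six vertices. A light donor across two edges would form with it a tight patch on three vertices, which excludes any further donor.

Call a triangle *overfull* if its charge is now positive. By Lemma 7 and the preceding paragraph, an overfull triangle $u$ is of one of three kinds:

1. light, fed by a light triangle across an edge of weight 0, with charge 2;
2. light, fed by a heavy triangle across its edge of weight 1, with charge 3;
3. empty, fed by a heavy triangle, with charge 2.

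In each case $u$ is fed across a single edge, and forms a tight patch with its donor.

**Round 2.** Each overfull triangle divides its charge equally among its edges of weight 0 across which it is not fed, and sends it across them.

Over both rounds, the total that it sends across such an edge is $4$, $7/2$ or $1$ for the three kinds, respectively. Consequently, every triangle $u$ sends across $e$ at most
$$1,\ 4,\ 6\qquad\text{when}\qquad g(u,e)=0,\ 1,\ 2,\ \text{ respectively.}\tag{4}$$
It also sends at most $6-3w(e)$. When $g(u,e)=0$, only a triangle of the third kind sends anything.

**Claim 3.1.** *Every triangle ends with charge at most 0.*

*Proof.* It suffices to consider a triangle $y$ that receives charge in Round 2, say from $u$. Let $u'$ be the donor of $u$. Then $y\ne u'$, by Lemma 7(a) if $u'$ is heavy and by Lemma 7(b) if it is light.

Apply Lemma 6 to $\{u,u'\}$. It shows that $y$ is empty, that its apex is new, and that $\{u,u',y\}$ is tight on at most five vertices. The other two edges of $y$ contain the new apex, so the faces across them lie outside this patch. By Lemma 6 again, any triangle across these two edges is empty.

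If $u$ is empty, then $y$ receives at most 1 across each edge. If $u$ is light, then no other neighbour sends to $y$ in Round 2, since the same argument applied to that neighbour would make $u$ empty. Either way, $y$ starts with $-4$ and receives at most 4 in all. $\square$

**Claim 3.2.** *Every face $f$ of length at least 5 ends with charge at most 0.*

*Proof.* The face receives at most $6d-3w$ and ends with at most $5w+56-14d$. By (3), this is at most $56-8d\le0$ for $d\ge7$, and at most $-3$ for $d=6$. It is also negative when $d=5$ and $w\le2$.

A pentagon with $w=4$ starts with $-12$. It is tight, so it has no donor and receives at most 5.

A pentagon with $w=3$ starts with $-20$. By (4), we are done unless some triangle $u$ feeds it with $g(u,e)=2$. The apex of $u$ then lies on $f$, since otherwise $\sigma(\{f,u\})=1$ on six vertices. So $\{f,u\}$ is tight on five vertices and $u$ is the only donor. Thus $f$ receives at most $12+4$. $\square$

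**Claim 3.3.** *Every quadrilateral $f$ ends with charge at most 0.*

*Proof.* The initial charge is $8w-24$, and $\sigma(\{f\})=w-3$. For an adjacent triangle $u$, put $\delta(u)=\sigma(\{f,u\})-\sigma(\{f\})$. Then $\delta(u)\le3-w$.

Suppose that $\delta(u)\le1$. If $u$ shares just one edge $e$ with $f$, then $g(u,e)\le\delta(u)\le1$, so $u$ sends at most 4 to $f$. If $u$ shares two edges, then its third edge has weight $\delta(u)-1=0$. In that case it sends $f$ a total of 6 if it is heavy, at most 4 if it is light, and at most 2 if it is empty. We now go through the values of $w$.

**Case $w=0$.** By (4), $f$ receives at most 24.

**Case $w=1$.** If all adjacent triangles have $\delta\le1$, then $f$ receives at most 16. Otherwise some patch $\{f,u\}$ is tight on at most five vertices. Then $f$ has no donor other than $u$, and receives at most $12+3$.

**Case $w=2$.** Without a donor, $f$ receives at most 4. A donor $u$ has $\delta(u)=1$, so $\{f,u\}$ is tight and $u$ is the only donor. Then $f$ receives at most $4+3$ if they share one edge, and at most $6+2$ if they share two.

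**Case $w=3$.** Here $\{f\}$ is tight, so $f$ has no donor. If a triangle $u$ of the third kind were adjacent to $f$, then $\{f,u\}$ would be tight on five vertices, and the heavy donor of $u$ would contradict Lemma 6. So $f$ receives nothing. $\square$

By the three claims, the total charge $16|B|-20(2|R|-4)$ is at most 0. Hence $|B|\le\frac52|R|$, which completes the proof of Theorem 3. $\square$
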